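\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\bm{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mixture-of-Transformers Obey a Square-Root Law:\\ Tight Bounds on the Number of Experts in Classification Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
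\maketitle

\begin{abstract}
A Mixture-of-Transformers (MoT) routes each input to one of $M$ attention experts. For the $N$-mixture classification problem, Li et al.\ use $M=\Omega(N\log N)$ experts and attribute the model's performance to specialization by class. We determine how far the number of experts can be reduced. Fix the sequence length $L\ge6$ and the noise level, and let $d$ be the token dimension. For every $M\le\sqrt N$, we prove that the smallest test loss over all parameters is $\exp(-\Theta(dM^2/N))$. The lower bound allows arbitrary attention matrices, so it applies to every training algorithm. The matching construction uses the router to cancel noise, and none of its experts is associated with a class. Specialized experts reach only $\exp(-\Theta(dM/N))$, and experts without attention do no better. Hence, for a small constant $c$, test loss $e^{-cd}$ takes $\Theta(\sqrt N)$ experts, against $\Theta(N)$ if they are specialized or lack attention. Two of the same attention blocks, added together without a router, already reach this loss.
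\end{abstract}

\section{Introduction}

Mixture-of-Experts (MoE) layers enlarge a network while evaluating only a small part of it on each input \cite{shazeer,fedus}. Routing was first applied to feed-forward networks (FFNs) and later to attention heads \cite{moa,switchhead}. Every expert must still be stored, so it matters how much accuracy each additional expert can buy.

Li, Wu, Lin, Liang and Shroff \cite{li} proposed a tractable model, the Mixture-of-Transformers (MoT), in which each expert has its own attention matrix and linear FFN. Their task is a mixture of $N$ classification problems with a distractor token and Gaussian noise tokens. They use $\Omega(N\log N)$ experts so that random initialization assigns an expert to every class. They state that training then reaches any expected loss $\epsilon$ in $\mathcal{O}(\log(1/\epsilon))$ steps, and they credit specialization with an advantage over multi-head transformers. Their analysis leaves open how many experts the task requires, and whether assigning experts to classes is the best way to use them.

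We answer both questions in their model, up to constant factors in the exponent of the loss. Our contributions are the following.

\begin{itemize}
\item We prove a \emph{lower bound for all parameters}: a MoT with $M$ experts has test error at least $\exp(-CdM^2/N)$. No bound on the norm or rank of the attention matrices is assumed, and the proof extends to nonlinear gating. In particular, no amount of training drives the test loss to zero.

\item We give a \emph{matching construction} for every $M\le\sqrt N$. Thus test loss $\epsilon\in[e^{-cd},1/2]$ takes $\Theta\big(1+\sqrt{(N/d)\log(1/\epsilon)}\big)$ experts.

\item We show that \emph{specialization is quadratically wasteful}. Specialized experts have optimal exponent $\Theta(d\min\{M,N\}/N)$, so $\sqrt N$ unspecialized experts attain the same order of exponent as any number of specialized ones. The quadratic gain is impossible without attention. On the other hand, two attention heads without a router attain an exponent for which MoT needs $\Omega(\sqrt N)$ experts.
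\end{itemize}

\section{Related Works}

\textbf{Transformers.} Yang et al.\ \cite{yang} analyze the training of a two-headed transformer on a two-mixture classification task. Oymak et al.\ \cite{oymak} and Barnfield et al.\ \cite{barnfield} compare the optimal test errors of attention and of pooled linear classifiers when few tokens are informative. We use the same criterion, the best performance over all parameters. Their attention models have one learned query and no router, whereas here every noise token is also a query. Sagitova et al.\ \cite{sagitova} study the noise that misaligned heads introduce in a single-location model.

\textbf{Mixture-of-experts model.} The closest work is \cite{li}, whose architecture and data we keep. Its one lower bound concerns the attention-absent model and does not involve $M$. Data with a class signal, a label signal and a distractor go back to Chen et al.\ \cite{chen}, who show that one patchwise expert fails while a trained mixture succeeds. Expressivity lower bounds for MoE are known in terms of width \cite{jelassi} and granularity \cite{boix}. Sun et al.\ \cite{sun} show that routed linear experts filter feature noise by discarding irrelevant blocks of coordinates. That is the mechanism behind our class-routed construction, which we show is suboptimal once the experts have attention. Wang et al.\ \cite{wang} argue that routing in trained models reflects geometry and need not reflect domain expertise. We are not aware of an earlier lower bound for MoT that holds for arbitrary attention matrices, or of an earlier quadratic dependence on the number of experts in this setting.

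\textbf{Mixture-of-attention and noise cancellation.} Routed attention heads are studied empirically in \cite{moa,switchhead}. Subtracting two attention maps to cancel common noise is the idea of the Differential Transformer \cite{ye}, and our two-head construction is an instance of it. Our lower bound borrows Bang's choice of signs from the solution of the plank problem \cite{bang}, and uses \v{S}id\'ak's inequality \cite{sidak} within a standard change of measure.

\section{System Model}

We recall the data distribution and the architecture of \cite{li}.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm. The sequence length $L\ge6$ and the noise level $\sigma>0$ are fixed. The positive constants $c,C$, and those hidden in $\mathcal O,\Omega,\Theta$, depend only on $L$ and $\sigma$ and may change between occurrences. All bounds are uniform in $N\ge2$, $d\ge2N$ and $M\ge1$. We set $m=L-3$ and $\tau^2=\sigma^2/d$.

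\subsection{Data Model}

Let the class signals $c_1,\dots,c_N$ and the classification signals $v_1,\dots,v_N$ together be orthonormal in $\R^d$.

\begin{definition}[$N$-mixture of classification \cite{li}]\label{def:data}
Independently draw uniform signs $y,\zeta\in\{\pm1\}$, a uniform ordered pair $(n,n')$ of distinct elements of $[N]$, and noise tokens $\xi_1,\dots,\xi_m\sim\cN(0,\tau^2I_d)$. The signal tokens are
\[
\mu_1=c_n,\qquad \mu_2=yv_n,\qquad \mu_3=\zeta v_{n'}.
\]
The columns $\X_1,\dots,\X_L$ of the input $\X$ are these $L$ tokens in uniformly random order, and the label is $y$.
\end{definition}

We write $\mu=\mu_1+\mu_2+\mu_3$, $S=\sum_j\xi_j$, and $s=\sum_l\X_l=\mu+S$. All models below are invariant under reordering the tokens, so we ignore the order.

\subsection{Structure of the MoT Model}

An expert has a value vector $w\in\R^d$, which merges the value matrix with the FFN, and a key--query matrix $A\in\R^{d\times d}$. These are $W$ and $W_{KQ}$ in \cite{li}. Its output is
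\begin{equation}\label{eq:expert}
f(\X;w,A)=\sum_{l=1}^L w^\top\X\,\mathrm{softmax}(\X^\top A\X_l).
\end{equation}
We call $\X_j^\top A\X_l$ the score of key $\X_j$ for query $\X_l$. A MoT has experts $(w_i,A_i)$ and gating vectors $\theta_i$ for $i\in[M]$. It outputs
\begin{equation}\label{eq:mot}
F(\X)=f(\X;w_{i^*},A_{i^*}),\qquad i^*=\arg\max_{i\in[M]}\{\ip{\theta_i}{s}+\omega_i\},
\end{equation}
where the perturbation $\omega$ has a fixed law, possibly $\omega=0$, and is independent of the sample. The attention-absent MoE is the case $A_i=0$, in which expert $i$ outputs $\ip{w_i}{s}$.

The test loss is $\cL(F)=\E\,\ell(yF(\X))$, where $\ell(z)=\log(1+e^{-z})$. It is at least $\log2$ times the test error $\PP(yF(\X)\le0)$. We write $\cL^*(M)$ for the infimum of $\cL(F)$ over all MoT models with $M$ experts.

Our lower bound allows more general gating. A \emph{pooled router of rank $r$} is a measurable rule $i^*=R(Ps,\omega)$, where $P$ is a fixed orthogonal projection of rank $r$ and $\omega$ is independent of the sample. The router in \eqref{eq:mot} is of this form with $r\le M$.

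\section{Construction of the MoT Model}\label{sec:constr}

We first design the attention layer and then give two ways to route. Throughout, $t\ge1$ scales the value vectors and $\Lambda>0$ scales the attention. Let $\bar c=\sum_nc_n$ and $\bar v=\sum_nv_n$.

\textbf{Attention layer.} Two matrices suffice:
\[
B_a=I_d+\tfrac32\,a\sum_{n=1}^Nv_nc_n^\top,\qquad a\in\{\pm1\}.
\]
Take $A=\Lambda B_a$ with $\Lambda$ large. Outside an event of probability $Ce^{-cd}$, every token attends to itself, except that $c_n$ attends to $yv_n$ when $y=a$. The output is then within $1$ of
\begin{equation}\label{eq:ideal}
f^\circ(w,a)=\ip{w}{s}+\ind\{y=a\}\,\ip{w}{av_n-c_n};
\end{equation}
see Lemma~\ref{lem:hard}. The second term depends on the label and contains no noise. All the noise is in $\ip ws$, which is a quantity the router can observe.

\textbf{Routing by class.} For $M\le N$, partition $[N]$ into nonempty groups $G_1,\dots,G_M$ of size at most $2N/M$, and set
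\begin{equation}\label{eq:groups}
\theta_i=\sum_{n\in G_i}c_n,\qquad w_i=t\sum_{n\in G_i}(v_n-c_n),\qquad A_i=\Lambda B_{+1}.
\end{equation}
Each expert reads $\mathcal O(N/M)$ coordinates. Compared with one expert, this reduces the standard deviation of the noise by a factor of order $\sqrt M$.

\textbf{Routing by angle.} The router can instead select a value vector that is almost orthogonal to $s$. Algorithm~\ref{alg} divides the plane of $p=(\ip{\bar c}{s},\ip{\bar v}{s})$ into $M$ equal sectors and gives each sector a value vector nearly normal to it. This reduces $\ip ws$ by a factor of order $M$. A tilt of size $8/M$ gives the remainder the sign $-a_i$, which is the correct sign when the second term of \eqref{eq:ideal} is absent.

\begin{algorithm}[h]
\caption{Construction of the angle-routed MoT}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $M\ge120$, scales $t$ and $\Lambda$.
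\FOR{$i=1,\dots,M$}
\STATE Let $e_i=(\cos(2\pi i/M),\sin(2\pi i/M))$ and $\theta_i=e_{i,1}\bar c+e_{i,2}\bar v$.
\STATE Choose a unit vector $e_i^\perp\perp e_i$ with $e^\perp_{i,2}\ge0$, and a sign $a_i$ with $a_ie^\perp_{i,1}\le0$.
\STATE Let $(\alpha_i,\beta_i)=e_i^\perp-(8a_i/M)\,e_i$.
\STATE Set $w_i=t(\alpha_i\bar c+\beta_i\bar v)$ and $A_i=\Lambda B_{a_i}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every parameter in Algorithm~\ref{alg} is invariant under permutations of the $N$ classes.

\section{Theoretical Results}

We first determine the optimal loss of MoT, and then compare it with three alternatives.

\subsection{Optimal Loss Analysis}

The lower bound depends on the experts only through the directions of their value vectors.

\begin{definition}[Alignment and specialization]\label{def:gamma}
Unit vectors $u_1,\dots,u_k$, with $k\ge1$, are \emph{value directions} of a model if each $w_i$ is a real multiple of one of them. Their \emph{alignment} is
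\[
\Gamma=\max_{\varsigma\in\{\pm1\}^k}\Big\|\sum_{j=1}^k\varsigma_ju_j\Big\|^2 .
\]
A model is \emph{specialized} if it has orthonormal value directions with $k\le N$.
\end{definition}

Averaging over the signs gives $\Gamma\ge k$, and the triangle inequality gives $\Gamma\le k^2$. Orthonormal directions have $\Gamma=k$. The model \eqref{eq:groups} is specialized. So is any model in which each $w_i$ is a multiple of some $v_n$, which is the ideal form of the solution described in \cite[Theorem~1]{li}.

\begin{proposition}[Error floor]\label{prop:lower}
Consider experts of the form \eqref{eq:expert}, with arbitrary key--query matrices and with value directions of alignment $\Gamma$. Under any pooled router of rank $r$,
\[
\PP(yF(\X)\le0)\ \ge\ \exp\Big(-C\,\frac dN\big(\Gamma+\min\{r,N\}\big)\Big).
\]
\end{proposition}

We prove this in Appendix~\ref{app:lower}. Along a fixed direction, a typical signal token has size $\mathcal O(N^{-1/2})$. Bang's argument supplies one vector of squared length $\mathcal O(\Gamma/N)$ that exceeds this size along all value directions at once. Shifting the noise by that vector costs $\mathcal O(d\Gamma/N)$ in relative entropy and leaves the router no quiet expert to choose.

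The main difficulty is that the chosen expert might not attend to the shifted noise. Altering the noise to attract its attention could in turn change the routing. We use three noise tokens to break this circle. One is a query, one is a key placed where that query looks, and one hides the other two and the signals from the router. The sign of the output is then decided by the noise.

\begin{proposition}[Loss of the two constructions]\label{prop:upper}
With $\omega=0$ and suitable $t$ and $\Lambda$, the following hold.
\begin{itemize}
\item[(i)] For $1\le M\le N$, the class-routed model \eqref{eq:groups} has $\cL(F)\le Ce^{-cdM/N}$.
\item[(ii)] For $120\le M\le\sqrt N$, the angle-routed model has $\cL(F)\le Ce^{-cdM^2/N}$.
\end{itemize}
\end{proposition}

Appendix~\ref{app:upper} contains the proof. The two propositions combine into our main result.

\begin{theorem}[Optimal loss of MoT]\label{thm:main}
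For every $M\ge1$,
\[
\exp\Big(-C\,\frac{dM^2}{N}\Big)\ \le\ \cL^*(M)\ \le\ \exp\Big(-c\,\frac{d\min\{M^2,N\}}{N}\Big).
\]
In particular, $\cL^*(M)=\exp(-\Theta(dM^2/N))$ for $1\le M\le\sqrt N$.
\end{theorem}

The proof is in Appendix~\ref{app:thms}. The lower bound holds at every iterate of every algorithm. Therefore the statement of \cite[Theorem~1]{li} that every $\epsilon>0$ is reached cannot hold for the test loss when $L\ge6$ and $\sigma>0$. Our bound does not concern the empirical loss on a finite training set.

\subsection{Benefit Characterization of MoT}

\textbf{Cost of specialization.} Let $\cL^*_{\rm sp}(M)$ be the infimum of the test loss over specialized MoT models with $M$ experts.

\begin{theorem}[Specialized experts]\label{thm:spec}
For every $M\ge1$,
\[
\cL^*_{\rm sp}(M)=\exp\big(-\Theta(d\min\{M,N\}/N)\big).
\]
Moreover, any MoT with nonzero value vectors has $\cL(F)\ge\exp(-CdM\lambda/N)$, where $\lambda$ is the largest eigenvalue of the Gram matrix of the $M$ vectors $w_i/\|w_i\|$.
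\end{theorem}

This is also proved in Appendix~\ref{app:thms}. The second statement covers approximate specialization, where $\lambda=\mathcal O(1)$. It also shows that an exponent of order $dM^2/N$ forces $\lambda=\Omega(M)$. Equivalently, the normalized value vectors must have mean squared correlation $\Omega(1)$ with a single direction. So strong overlap between experts is necessary for optimality.

\textbf{Benefit over attention-absent MoE.} Let $\cL^*_0(M)$ be the infimum of the test loss over models with $M$ experts and all $A_i=0$.

\begin{lemma}[Attention-absent MoE]\label{lem:moe}
For every $M$, we have $\cL^*_0(M)\ge\exp(-Cd\min\{M,N\}/N)$. Also, $\cL^*_0(N)\le e^{-cd}$.
\end{lemma}

Without attention, making $\ip ws$ small removes the signal together with the noise. Attention supplies the second term of \eqref{eq:ideal}, which survives this cancellation.

\textbf{Comparison with a multi-head transformer.} A top-1 router can cancel $\ip ws$ only approximately. Two heads that are both active cancel it exactly in \eqref{eq:ideal}.

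\begin{lemma}[Two heads without a router]\label{lem:two}
For $t=d$ and a suitable $\Lambda=\mathcal O(\log d)$, the model
\[
F(\X)=f(\X;-t\bar c,\Lambda B_{+1})+f(\X;t\bar c,\Lambda B_{-1})
\]
has $\cL(F)\le Ce^{-cd}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:base}. Solving the bounds for $M$ gives the following comparison.

\begin{corollary}[Number of experts]\label{cor}
There is $c_0=c_0(L,\sigma)>0$ with the following property. Let $e^{-c_0d}\le\epsilon\le1/2$ and $\kappa=(N/d)\log(1/\epsilon)$. The least number of experts or heads with which test loss at most $\epsilon$ is attainable is as follows.
\begin{center}
\upshape
\begin{tabular}{lcc}
\toprule
Model & General $\epsilon$ & $\epsilon=e^{-c_0d}$\\
\midrule
Attention-absent MoE & $\Omega(1+\kappa)$ & $\Theta(N)$\\
Specialized MoT & $\Theta(1+\kappa)$ & $\Theta(N)$\\
MoT & $\Theta(1+\sqrt\kappa)$ & $\Theta(\sqrt N)$\\
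Sum of heads, no router & at most $2$ & at most $2$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\section{Conclusions and Limitations}

On $N$-mixture classification, the optimal loss exponent of MoT grows quadratically in the number of experts up to $M=\sqrt N$. Assigning experts to classes gives only linear growth. The quadratic rate comes from a division of labor in which attention extracts the label and the router cancels the noise.

Our upper bounds are explicit constructions, and we do not claim that gradient descent finds them. We treat $L$ and $\sigma$ as fixed. The constant in Proposition~\ref{prop:lower} is a large polynomial in $L$, and its proof needs three noise tokens. The lower bound also relies on the linear, bias-free readout of \cite{li} and on a router that sees only the sum of the tokens. Finally, for unspecialized models with $M>\sqrt N$, we do not know whether the exponent can exceed $\mathcal O(d)$.

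\appendix
\begin{center}{\Large\textsc{Appendix}}\end{center}

\section{Preliminary Lemmas}

Each signal token is a unit vector with $\E\mu_j\mu_j^\top\preceq I_d/N$. Hence, for every vector $x$ and every orthogonal projection $P$ of rank $r$,
\begin{equation}\label{eq:spread}
\E\ip{x}{\mu_j}^2\le\frac{\|x\|^2}{N},\qquad \E\|P\mu_j\|^2\le\frac{\min\{r,N\}}{N}.
\end{equation}
The lower bounds use the signal tokens only through \eqref{eq:spread} and their independence of the noise.

\begin{lemma}[Change of measure]\label{lem:kl}
If $\QQ(\mathcal E)\ge1/4$, then $\PP(\mathcal E)\ge\frac1{16}\exp(-4\,\KL(\QQ\|\PP))$.
\end{lemma}
\begin{proof}
By data processing, and since binary entropy is at most $\log2$, we have $\KL(\QQ\|\PP)\ge\QQ(\mathcal E)\log(1/\PP(\mathcal E))-\log2$.
\end{proof}

\begin{lemma}[Bang's choice of signs \cite{bang}]\label{lem:bang}
For unit vectors $u_1,\dots,u_k$ of alignment $\Gamma$, there is a vector $z$ with $\|z\|^2=\Gamma$ and $|\ip{u_j}{z}|\ge1$ for all $j$.
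\end{lemma}
\begin{proof}
Let $z=\sum_j\varsigma_ju_j$ attain the maximum in Definition~\ref{def:gamma}. Then $\|z-2\varsigma_ju_j\|^2\le\|z\|^2$, which says that $\varsigma_j\ip{u_j}{z}\ge1$.
\end{proof}

\begin{lemma}[One large value fixes the sign]\label{lem:heavy}
Let $\beta>0$ and suppose $\ip{u}{\X_j}\ge-\beta$ for every token. Suppose also that, for some query, a key $\X_{j^*}$ of maximal score has $\ip{u}{\X_{j^*}}\ge L^2\beta$. Then $f(\X;u,A)>0$.
\end{lemma}
\begin{proof}
Let $p_{jl}$ be the softmax weight of key $j$ for query $l$. A key of maximal score has weight at least $1/L$. All terms of the following sum are nonnegative, so
\[
f(\X;u,A)+L\beta=\sum_{l,j}p_{jl}\big(\ip{u}{\X_j}+\beta\big)\ge\frac{(L^2+1)\beta}{L}>L\beta.\qedhere
\]
\end{proof}

The next two lemmas serve the upper bounds.

\begin{lemma}[Attention pattern]\label{lem:hard}
There are a constant $C_0$ and an event $\cG$ with $\PP(\cG^c)\le Ce^{-cd}$ such that, on $\cG$,
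\[
|f(\X;w,\Lambda B_a)-f^\circ(w,a)|\le1
\]
for all $a\in\{\pm1\}$, $w\in\R^d$ and $\Lambda\ge C_0\log(2+\|w\|)$.
\end{lemma}
\begin{proof}
Put $\delta=\min\{\sigma^2/16,1/2\}$ and $\rho=\max\{1,\sqrt2\sigma\}$. Let $\cG$ be the event that
\begin{itemize}
\item $\sigma^2/2\le\|\xi_j\|^2\le2\sigma^2$ for all $j$, and
\item $|\X_j^\top B_a\X_l|\le\delta$ for both $a$ and all $j\ne l$ such that $\X_j$ or $\X_l$ is a noise token.
\end{itemize}
By the chi-square tail bound, each norm condition fails with probability at most $2e^{-d/16}$. For a score condition, fix the token that is paired with the noise token. The operator norm of $B_a$ is at most $5/2$. So if the fixed token has norm at most $\rho$, the score is a centered Gaussian with standard deviation at most $5\rho\tau/2$. A union bound gives $\PP(\cG^c)\le Ce^{-cd}$.

On $\cG$, each query has a key whose score under $B_a$ exceeds all others by at least $\delta$.
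\begin{itemize}
\item We have $|\sum_n\ip{v_n}{x}\ip{c_n}{x}|\le\|x\|^2/2$, so $x^\top B_ax\ge\|x\|^2/4$. A noise query therefore scores at least $\sigma^2/8$ on itself and at most $\sigma^2/16$ elsewhere.
\item The queries $yv_n$ and $\zeta v_{n'}$ are fixed by $B_a$. Each scores $1$ on itself and at most $1/2$ elsewhere.
\item Since $B_ac_n=c_n+\frac32av_n$, the query $c_n$ scores $1$ on itself, $\frac32ay$ on $yv_n$, and at most $1/2$ elsewhere. Its winning key is $yv_n$ if $y=a$, and $c_n$ otherwise.
\end{itemize}
The winning keys sum to $s+\ind\{y=a\}(av_n-c_n)$. Every other key has weight at most $e^{-\Lambda\delta}$, and every token has norm at most $\rho$. The difference to be bounded is thus at most $2L^2\rho\|w\|e^{-\Lambda\delta}$, which is at most $1$ for large enough $C_0$.
\end{proof}

In all constructions we take $\Lambda=C_0\log(2+\max_i\|w_i\|)$. We write $F^\circ$ for the output obtained by replacing each $f(\X;w,\Lambda B_a)$ with $f^\circ(w,a)$.

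\begin{lemma}[From margin to loss]\label{lem:loss}
Let $F$ be a model of Section~\ref{sec:constr}, the model of Lemma~\ref{lem:two}, or the attention-absent model with $\theta_i=c_i$ and $w_i=tv_i$ for $i\in[N]$. In the last case put $F^\circ=F$. For every $t\ge1$ and every event $\cH$,
\[
\cL(F)\le e^2\,\E\big[e^{-yF^\circ}\ind_{\cH}\big]+Ct\big(\PP(\cH^c)+e^{-cd}\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
In each model there are vectors $x_1,x_2,\dots$, which are signed sums of pairwise disjoint sets of signals, such that every value vector is $t\sum_j\gamma_jx_j$ with $\sum_j\gamma_j^2\le4$. For a signal token $\X_l$ we have $\sum_j\ip{x_j}{\X_l}^2\le1$. For a noise token this sum has mean at most $2N\tau^2\le\sigma^2$. Since $|f(\X;w,A)|\le L\max_l|\ip{w}{\X_l}|$, the Cauchy--Schwarz inequality gives $\E F^2\le Ct^2$, whichever expert is selected.

On $\cG\cap\cH$ we have $|F-F^\circ|\le2$, and so $\ell(yF)\le e^{2-yF^\circ}$. On the complement, use $\ell(yF)\le1+|F|$ and Cauchy--Schwarz.
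\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let the router be $R(Ps,\omega)$, let $u_1,\dots,u_k$ be the value directions, and take $z$ from Lemma~\ref{lem:bang}. Define the scales
\[
b=\sqrt{12L\max\{1,\sigma^2\}/N},\qquad h_1=2L^2b,\qquad h_2=4L^4b,\qquad h_3=2Lh_2 .
\]
Since $d\ge2N$, they satisfy
\begin{equation}\label{eq:scales}
\max\{1/N,\tau^2\}\le\frac{b^2}{12L},\qquad h_1-b\ge L^2b,\qquad h_2-b\ge L^2(h_1+b),\qquad\frac{h_3^2}{\tau^2}\le\frac{Cd}{N}.
\end{equation}
Let $\PP$ be the true joint law of the sample and $\omega$. We build a law $\QQ$ under which the model errs with probability at least $1/4$, and then bound $\KL(\QQ\|\PP)$.

\textbf{Step 1: The law $\QQ$.} Draw $(n,n',y,\zeta)$ and $\omega$ as under $\PP$. Independently of these and of each other, draw $g_1,\dots,g_{m-1}\sim\cN(0,\tau^2I_d)$, and draw $g$ from $\cN(0,\tau^2I_d)$ conditioned on
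\begin{equation}\label{eq:slab}
|\ip{u_j}{g}|\le\tau\quad\text{for all }j\in[k].
\end{equation}
\v{S}id\'ak's inequality \cite{sidak} states that a centered Gaussian vector $(Z_1,\dots,Z_k)$ with any covariance satisfies $\Pr(|Z_j|\le t_j\text{ for all }j)\ge\prod_j\Pr(|Z_j|\le t_j)$. So \eqref{eq:slab} has probability at least $2^{-k}$ before conditioning. We now define the noise tokens.

\emph{The expert.} Put $\eta=h_3z+g$, $i=R(P\eta,\omega)$ and $A=A_i$. By a fixed rule, choose $u\in\{\pm u_1,\dots,\pm u_k\}$ and $\nu\in\R$ with $w_i=\nu u$ and $\ip uz\ge1$. Then
\begin{equation}\label{eq:eta}
\ip{u}{\eta}\ge h_3-\tau\ge h_3-b.
\end{equation}

\emph{The query.} Define $q(x)=Ax/\|Ax\|$, with $q(x)=0$ if $Ax=0$. This function is odd, so $\ip{x}{q(x)}$ is even. Let $x=h_1u+g_1$.
\begin{itemize}
\item Case (a): $\ip{x}{q(x)}>b$. Set $\xi_1=x$, $q=q(\xi_1)$ and $e=u$.
\item Case (b): $\ip{x}{q(x)}\le b$. Set $\xi_1=x$ if $\ip{u}{q(x)}\ge0$, and $\xi_1=-x$ otherwise. Set $q=q(\xi_1)$ and $e=u+q$. Then $\ip uq\ge0$ and $\ip{\xi_1}{q}\le b$.
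\end{itemize}
In both cases $\|e\|\le2$ and $\ip ue\ge1$. By evenness, the case can be read from $\ip{\xi_1}{q(\xi_1)}$. Hence $e$ is a function of $(\eta,\omega,\xi_1)$.

\emph{The keys.} Set $\xi_j=h_2e+g_j$ for $2\le j\le m-1$. There is at least one such token because $m\ge3$.

\emph{The last token.} Set
\[
T=P(\mu+\xi_1+\dots+\xi_{m-1}),\qquad\xi_m=\eta-T .
\]
Then $Ps=T+P\xi_m=P\eta$, so the router does select expert $i$ on this input.

\textbf{Step 2: The model errs under $\QQ$.} Let $\mathcal S$ be the event that each of the following has absolute value at most $b$:
\[
\ip{u}{\mu_j},\ \ip{Pu}{\mu_j},\ \ip{q}{\mu_j}\quad(j\le3);\qquad\ip{u}{g_j},\ \ip{Pu}{g_j}\quad(j\le m-1);\qquad\ip{q}{g_2}.
\]
The vector $u$ is a function of $(g,\omega)$, and $q$ is a function of $(g,\omega,g_1)$. In each inner product the two arguments are therefore independent, and the first has norm at most $1$. By \eqref{eq:spread} and \eqref{eq:scales}, each has second moment at most $b^2/(12L)$. There are $2L+2\le3L$ of them, so Markov's inequality gives $\QQ(\mathcal S)\ge3/4$.

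We claim that $f(\X;u,A)>0$ on $\mathcal S$. On this event $|\ip{u}{\xi_1}|\le h_1+b$, and $\ip{u}{\xi_j}\ge h_2-b$ for $2\le j\le m-1$. Moreover,
\[
|\ip uT|=|\ip{Pu}{\mu+\xi_1+\dots+\xi_{m-1}}|\le3b+(h_1+b)+(L-5)(2h_2+b).
\]
With \eqref{eq:eta}, this gives $\ip{u}{\xi_m}\ge10h_2-h_1-Lb\ge h_2$. By \eqref{eq:scales},
\begin{equation}\label{eq:large}
\ip{u}{\xi_j}\ge L^2(h_1+b)\qquad\text{for }2\le j\le m.
\end{equation}
Consider the query $\xi_1$. It gives key $\X_j$ the score $\|A\xi_1\|\,\ip{q}{\X_j}$.

In Case (a), $\ip{q}{\xi_1}>b\ge\ip{q}{\mu_j}$ for $j\le3$, so the maximal score is attained at a noise token. We have $\ip{u}{\xi_1}\ge h_1-b\ge L^2b$, and by \eqref{eq:large} the other noise tokens also have $\ip{u}{\xi_j}\ge L^2b$. The signal tokens have $\ip{u}{\mu_j}\ge-b$. Lemma~\ref{lem:heavy} applies with $\beta=b$.

In Case (b), the maximal score is attained at some $\xi_j$ with $j\ge2$. This is clear if $q=0$, since all scores are then zero. Otherwise
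\[
\ip{q}{\xi_2}=h_2(\ip qu+1)+\ip{q}{g_2}\ge h_2-b>b,
\]
while $\xi_1$ and the signal tokens have inner product at most $b$ with $q$. Every token has $\ip{u}{\X_j}\ge-(h_1+b)$. By \eqref{eq:large}, Lemma~\ref{lem:heavy} applies with $\beta=h_1+b$. This proves the claim.

Now $F(\X)=\nu f(\X;u,A)$, and $\nu$ is independent of the uniform sign $y$. Therefore
\begin{equation}\label{eq:qerr}
\QQ(yF(\X)\le0)\ge\QQ(y\nu\le0)-\QQ(\mathcal S^c)\ge\tfrac14 .
\end{equation}

\textbf{Step 3: The relative entropy.} The signals and $\omega$ have the same law under $\PP$ and $\QQ$. Given them, the map $(\xi_1,\dots,\xi_m)\mapsto(\xi_1,\dots,\xi_{m-1},\eta)$ with $\eta=\xi_m+T$ is an affine bijection of determinant $1$. Let $\varphi$ be the density of $\cN(0,\tau^2I_d)$. In the new coordinates, the conditional densities are
\[
\PP:\ \ \varphi(\eta-T)\,\varphi(\xi_1)\prod_{j=2}^{m-1}\varphi(\xi_j),\qquad\qquad
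\QQ:\ \ \psi_0(\eta)\,\psi_1(\xi_1\mid\eta,\omega)\prod_{j=2}^{m-1}\varphi(\xi_j-h_2e),
\]
where $\psi_0$ is the density of $\eta$ and $\psi_1$ is the conditional density of $\xi_1$. We bound the expected logarithm of each ratio of corresponding factors. All expectations below are under $\QQ$.

Each key contributes $h_2^2\,\E\|e\|^2/(2\tau^2)\le2h_2^2/\tau^2$.

For the query, $\xi_1\in\{x,-x\}$ implies that, almost everywhere,
\[
\psi_1(\xi_1\mid\eta,\omega)\le\varphi(\xi_1-h_1u)+\varphi(\xi_1+h_1u)\le2\varphi(\xi_1)\exp\big(h_1|\ip{u}{\xi_1}|/\tau^2\big).
\]
Since $\E|\ip{u}{\xi_1}|\le h_1+\tau$, the query contributes at most $\log2+h_1(h_1+\tau)/\tau^2$.

For the remaining factor, $\psi_0(\eta)\le2^k\varphi(g)$. Its contribution is at most
\[
k\log2+\frac{\E\big[\|g+h_3z-T\|^2-\|g\|^2\big]}{2\tau^2}
\ \le\ k\log2+\frac{2h_3^2\Gamma+3\,\E\|T\|^2+\E\|Pg\|^2}{2\tau^2}.
\]
Here we used $\E\ip gz=0$, which holds because \eqref{eq:slab} is symmetric, and $2|\ip gT|=2|\ip{Pg}{T}|\le\|Pg\|^2+\|T\|^2$.

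The density of $g$ is at most $2^k\varphi$, so $\E\exp(\|Pg\|^2/(4\tau^2))\le2^{k+r/2}$. Jensen's inequality gives $\E\|Pg\|^2\le3\tau^2(k+r)$. Next, $\|P\xi_1\|\le\|Pg_1\|+h_1$, and $\|P\xi_j\|\le\|Pg_j\|+2h_2$ for $2\le j\le m-1$. By \eqref{eq:spread} and Minkowski's inequality,
\[
\big(\E\|T\|^2\big)^{1/2}\le3\sqrt{\min\{r,N\}/N}+L\tau\sqrt r+h_3 .
\]
Adding the contributions, and using $1\le k\le\Gamma$ and \eqref{eq:scales}, we obtain
\[
\KL(\QQ\|\PP)\le C\Big(\frac dN\,\Gamma+\frac dN\min\{r,N\}+r\Big).
\]
Finally, $r\le(d/N)\min\{r,N\}$ because $r\le d$ and $N\le d$. The proposition follows from \eqref{eq:qerr} and Lemma~\ref{lem:kl}. The factor $1/16$ is absorbed into the exponent since $d\Gamma/N\ge2$. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\textbf{Routing by class.} Put $E=dM/N$, so that $M\le E\le d$. Let $\cH$ be the event that $|\ip{\theta_i}{S}|<1/2$ and $|\ip{w_i/t}{S}|\le1/2$ for all $i$. These $2M$ variables are centered Gaussians of variance at most $4Nm\tau^2/M$. Hence $\PP(\cH^c)\le4Me^{-cE}$.

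Since $\ip{\theta_i}{\mu}=\ind\{n\in G_i\}$, on $\cH$ the router selects the group $G_i$ that contains $n$. By \eqref{eq:ideal},
\[
F^\circ/t=-1+y+\zeta\ind\{n'\in G_i\}+\ip{w_i/t}{S}+2\cdot\ind\{y=1\}=2y+\zeta\ind\{n'\in G_i\}+\ip{w_i/t}{S}.
\]
Thus $yF^\circ\ge t/2$ on $\cH$. Lemma~\ref{lem:loss} with $t=E$ proves (i), as factors polynomial in $E$ can be absorbed by changing $c$ and $C$.

\textbf{Routing by angle.} Put $E=dM^2/N$, so that $M^2\le E\le d$. The vectors $\bar c$ and $\bar v$ are orthogonal and have squared norm $N$. Therefore
\[
p=(\ip{\bar c}{s},\ip{\bar v}{s})=(1,y+\zeta)+Z,\qquad Z\sim\cN(0,VI_2),\qquad V=Nm\tau^2,
\]
with $Z$ independent of the signals. Let $\cH=\{\|p\|\le M/24\}$. As $\|(1,y+\zeta)\|\le\sqrt5\le M/48$,
\[
\PP(\cH^c)\le\PP(\|Z\|>M/48)=\exp\Big(-\frac{M^2}{2\cdot48^2\,V}\Big)\le e^{-cE}.
\]

We have $\ip{\theta_i}{s}=\ip{e_i}{p}$, so for the selected expert $i$ the angle between $e_i$ and $p$ is at most $\pi/M$. Define
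\[
D=-a_i\ip{(\alpha_i,\beta_i)}{p}=\frac8M\ip{e_i}{p}-a_i\ip{e_i^\perp}{p},\qquad\gamma=\beta_i-a_i\alpha_i .
\]
Equation \eqref{eq:ideal} reads $F^\circ=ta_i(-D+\gamma\ind\{y=a_i\})$. That is,
\[
yF^\circ=\begin{cases}tD,&y=-a_i,\\ t(\gamma-D),&y=a_i.\end{cases}
\]
Since $M\ge120$, we have $0.99\|p\|\le\ip{e_i}{p}\le\|p\|$ and $|\ip{e_i^\perp}{p}|\le\pi\|p\|/M$. These bounds, and the choice of $e_i^\perp$ and $a_i$, give
\[
\frac{4\|p\|}{M}\le D\le\frac{12\|p\|}{M},\qquad\gamma\ge|e^\perp_{i,1}|+|e^\perp_{i,2}|-\frac{8\sqrt2}{M}\ge\frac34 .
\]
On $\cH$ we have $D\le1/2$, and hence $yF^\circ\ge t\min\{1/4,\,4\|p\|/M\}$.

It remains to handle the small margin near $p=0$. Given the signals, the mean of $p$ has norm at least $1$. So on the disc $\|p\|\le1/2$, the density of $p$ is at most $(2\pi V)^{-1}e^{-1/(8V)}\le4/(\pi e)<1$, for every $V>0$. Consequently,
\[
\E\big[e^{-yF^\circ}\ind_\cH\big]\le e^{-t/4}+e^{-2t/M}+\int_{\R^2}e^{-4t\|x\|/M}\,dx\le\frac{CM^2}{t^2}.
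\]
Lemma~\ref{lem:loss} now yields $\cL(F)\le CE/t^2+Cte^{-c_1E}$ for a constant $c_1>0$. Taking $t=e^{c_1E/2}$ proves (ii). \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:spec}}\label{app:thms}

\textbf{Lower bounds.} Every MoT has value directions with $k\le M$, so $\Gamma\le M^2$. Its router has rank $r\le M$. Proposition~\ref{prop:lower} and $\cL(F)\ge\log2\cdot\PP(yF\le0)$ give the lower bound of Theorem~\ref{thm:main}.

For a specialized model, discarding unused directions gives $\Gamma=k\le\min\{M,N\}$. Also $\min\{r,N\}\le\min\{M,N\}$. This gives the first lower bound of Theorem~\ref{thm:spec}. For the second, take $u_i=w_i/\|w_i\|$ and let $U$ be their Gram matrix. Then $\Gamma=\max_\varsigma\varsigma^\top U\varsigma\le M\lambda$, and $r\le M\le M\lambda$ because $\lambda\ge1$.

\textbf{Upper bounds.} Three observations convert a construction into a bound on the infimum.
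\begin{enumerate}
\item Spare experts can be made copies of an existing expert, including its gating vector.
\item The perturbation $\omega$ can be ignored. Distinct gating vectors tie with probability zero, because $s$ has a density. If all gating vectors are multiplied by a factor tending to infinity, the output therefore converges almost surely to the output with $\omega=0$. The loss is dominated by the integrable variable $1+\max_i|f(\X;w_i,A_i)|$, so its expectation converges too.
\item The zero model has loss $\log2<1$, and $\min\{\log2,Ce^{-cE}\}\le e^{-c'E}$ for all $E>0$ and a suitable $c'>0$. So the prefactor $C$ can be dropped.
\end{enumerate}
Proposition~\ref{prop:upper}(i) with $\min\{M,N\}$ groups now gives the upper bound of Theorem~\ref{thm:spec}.

For Theorem~\ref{thm:main}, let $M'=\min\{M,\lfloor\sqrt N\rfloor\}$, so that $M'^2\ge\min\{M^2,N\}/4$. If $M'\ge120$, apply Proposition~\ref{prop:upper}(ii) with $M'$ experts. Otherwise apply Proposition~\ref{prop:upper}(i) with one expert, and note that $d/N\ge dM'^2/(120^2N)$. \qed

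\section{Proofs of Lemmas~\ref{lem:moe} and~\ref{lem:two} and Corollary~\ref{cor}}\label{app:base}

\begin{proof}[Proof of Lemma~\ref{lem:moe}]
Let $\Pi$ be the orthogonal projection onto the span of all $\theta_i$ and $w_i$. It has rank at most $2M$, and the output is a function of $(\Pi s,\omega)$. Let $\QQ$ be the law obtained by shifting every noise token by $-\Pi\mu/m$. Under $\QQ$, the pair $(\Pi s,\omega)$ is independent of $y$, so $\QQ(yF\le0)\ge1/2$. By \eqref{eq:spread},
\[
\KL(\QQ\|\PP)=\frac{\E\|\Pi\mu\|^2}{2m\tau^2}\le\frac{Cd\min\{M,N\}}{N}.
\]
Lemma~\ref{lem:kl} gives the lower bound.

For the upper bound, take $\theta_i=c_i$ and $w_i=tv_i$ for $i\in[N]$, with $t=d$. Let $\cH$ be the event that $|\ip{c_i}{S}|<1/2$ and $|\ip{v_i}{S}|<1/2$ for all $i$. Then $\PP(\cH^c)\le4Ne^{-cd}$. On $\cH$, expert $n$ is selected and $yF\ge t/2$. Apply Lemma~\ref{lem:loss}, the bound $N\le d$, and the observations of Appendix~\ref{app:thms}.
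\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
By \eqref{eq:ideal},
\[
F^\circ=\big(-t\ip{\bar c}{s}+t\ind\{y=1\}\big)+\big(t\ip{\bar c}{s}-t\ind\{y=-1\}\big)=ty .
\]
Apply Lemma~\ref{lem:loss} with $t=d$ and with $\cH$ the whole space. The scale is $\Lambda=C_0\log(2+d\sqrt N)=\mathcal O(\log d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By the lower bounds, loss at most $\epsilon$ requires $CM^2\ge\kappa$ for MoT, and $CM\ge\kappa$ for the specialized and attention-absent models.

Conversely, let $c$ be small enough for all four upper bounds on the infimal loss, with prefactors removed as in Appendix~\ref{app:thms}. Put $c_0=c/2$, so that $2\kappa/c\le N$. Use $\lceil\sqrt{2\kappa/c}\,\rceil$ experts for MoT, $\lceil2\kappa/c\rceil$ for specialized MoT, $N$ for attention-absent MoE, and two heads for the model without a router. In each case the infimal loss is at most $\epsilon^2<\epsilon$, so loss at most $\epsilon$ is attained. The last column of the table follows from $\kappa=c_0N$.
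\end{proof}

\end{document}
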